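# Limits of Lookahead-Bounded Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead-bounded Q-learning (LBQL) turns its action values into information relaxation bounds and uses those bounds to correct the action values. We determine how much this feedback can accelerate convergence when expectations are exact and updates are synchronous. Without the bounds, removing a constant fraction of the error takes order $H=1/(1-\gamma)$ iterations. From an arbitrary start, the bounds can be useless on two states. From the optimistic start, the worst-case number of iterations with $S$ states and two actions is
$$H^{\,1-2^{-\Theta(S)}}\qquad\text{as }H\to\infty .$$
Thus the feedback always saves a power of the horizon, but that power can be exponentially small in $S$. With $O(\log\log H)$ states the saving can be merely polylogarithmic, whatever the stepsizes. The lower bound also applies to duality-driven dynamic programming. The upper bound rests on a new prophet inequality.

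## 1. Introduction

Information relaxation (IR) bounds the value of a Markov decision process (MDP) by letting the controller see the future and charging a penalty for doing so (Brown et al., 2010). Good value estimates give good penalties, and the resulting bounds can improve the estimates. El Shar and Jiang (2020) built LBQL around this loop. They proved almost sure convergence and observed large gains over Q-learning, but gave no rate.

This paper asks what rate the loop can deliver. To isolate the loop, we replace each sample by its expectation and update all state-action pairs together. Q-learning then becomes damped value iteration, and any further speed is due to the bounds.

**Main Contributions.**

1. We show that from a badly chosen start, the bounds remain inactive for $\Omega(H)$ iterations.
2. For the optimistic start, we construct an MDP with $2k+4$ states and two actions that requires $2^{-O(k)}H^{1-2^{-k}}$ iterations under every stepsize schedule.
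3. We prove that this form is best possible. With suitable stepsizes, a polynomial in the size of the MDP times $H^{1-4^{-S}}$ iterations always halves the error of the upper bound.
4. We transfer the last two results to synchronous sampled LBQL in the limit of small stepsizes.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results and Section 5 concludes. Proofs are in Appendix A.

## 2. Related Literature

The dual bounds we use come from Rogers (2007), Brown et al. (2010), Desai et al. (2013) and Brown and Haugh (2017). Chen and Glasserman (2007) iterate such bounds for optimal stopping.

Closest to our question is the duality-driven dynamic programming of Chen et al. (2020). On a finite horizon, they show that the iterated bounds improve monotonically and become exact after one more iteration than there are periods. For linear-quadratic control, two iterations suffice. Our Lemma 1 adapts their monotonicity results. Their general guarantee has the same order as that of value iteration. We know of no earlier result that improves the power of the horizon for general MDPs of fixed size, or that limits the possible improvement.

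Goyal and Grand-Clément (2019) prove a lower bound for methods built from Bellman backups. Their example has one action, so a single IR bound solves it. Our ladder of repeatedly squared time scales resembles the Purgatory games that Hansen et al. (2011) use against value and strategy iteration in concurrent games. Here there is no opponent, and the analysis is different.

Goldberg and Chen (2018) obtain horizon-free rates for optimal stopping by iterating prophet inequalities. We follow that general plan, although for costs the prophet's advantage is unbounded without further assumptions (see Livanos and Mehta, 2022). We also sum hindsight regrets along a path, as in the compensated coupling of Vera and Banerjee (2019).

## 3. Background

### 3.1 MDP Model

Consider an MDP with $S$ states, $d$ state-action pairs, rewards $|r(s,a)|\le1$ and discount factor $\gamma=1-1/H$. We use the absorption time formulation $s_{t+1}=h(s_t,a_t,w_{t+1})$, with i.i.d. noise $w_t$. On a noise event of probability $1/H$, common to all pairs, the process is absorbed and stops. All functions vanish after absorption, and $\|\cdot\|$ is the maximum norm. Write
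$$PV(s,a)=\mathbf E\,V(h(s,a,w)),\qquad V_Q(s)=\max_aQ(s,a),\qquad TQ=r+PV_Q .$$
Thus $P$ includes the discount. The optimal values are $Q^*$ and $V^*$.

Call $Q$ a *supersolution* if $TQ\le Q$. Call $V$ a supersolution if $r+PV\le V$ for every action. Supersolutions dominate the optimal values.

### 3.2 Information Relaxation Duality

Given $V$, define the *toll*
$$g(s,a)=V(s)-r(s,a)-PV(s,a).$$
Let $X_t(s)$ be the least total toll from state $s$ at time $t$ until absorption, for a controller who knows all the noise. Let $X_t(s,a)$ be the same quantity with first action $a$. The *regret* of that action is $R_t(s,a)=X_t(s,a)-X_t(s)\ge0$. These variables depend only on $w_{t+1},w_{t+2},\dots$, and
$$X_t(s)+R_t(s,a)=g(s,a)+X_{t+1}\big(h(s,a,w_{t+1})\big).\tag{1}$$
Set
$$m(s)=\mathbf EX_0(s),\qquad \bar R(s)=\min_a\mathbf ER_0(s,a),\qquad \mathcal DV=V-m .$$

The IR penalty generated by $V$ is $V(s_{t+1})-PV(s_t,a_t)$. The penalized rewards along a path telescope to $V(s_0)$ minus the total toll. Hence $\mathcal D$ is the dual operator iterated by Chen et al. (2020), in discounted form. The upper bound that LBQL computes from $Q$ has expectation
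$$\mathcal UQ(s,a)=V_Q(s)-\mathbf EX_0(s,a)=r(s,a)+P\mathcal DV_Q(s,a),$$
where the tolls are those of $V_Q$. Its lower bound has expectation $Q^\pi$, where $\pi$ is greedy for $Q$.

## 4. The Speed of Lookahead Bounding

### 4.1 An Exact Algorithm

*Exact LBQL* starts from $L_0=-H$, $U_0=H$ and $L_0\le Q_0'\le U_0$. With scalar stepsizes $\alpha_n,\beta_n\in(0,1]$, it computes
$$\begin{aligned}
Q_{n+1}&=(1-\alpha_n)Q'_n+\alpha_nTQ'_n,\\
U_{n+1}&=(1-\beta_n)U_n+\beta_n\,\mathcal UQ_{n+1},\\
L_{n+1}&=(1-\beta_n)L_n+\beta_nQ^{\pi_{n+1}},\\
Q'_{n+1}&=\max\{\min\{Q_{n+1},U_{n+1}\},L_{n+1}\},
\end{aligned}$$
where $\pi_{n+1}$ is greedy for $Q_{n+1}$. The original algorithm also enforces $U_n\ge-H$ and $L_n\le H$, which hold automatically here. The *optimistic start* is $Q_0'=H$.

**Example 1.** Take zero rewards, a state $0$, and a state $z$ that is never left before absorption. At $0$, the action *wait* stays put, and *try* moves to $z$ with probability $p$. If $V(0)=v>0$ and $V(z)=0$, the two tolls are $v/H$ and $v/H+pv$. A clairvoyant can wait until trying will succeed, so
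$$m(0)\le v\Big(\frac1{pH}+p\Big).$$
For $p=H^{-1/2}$, applying $\mathcal D$ removes at most a fraction $2/\sqrt H$ of the error. Our main construction nests this mechanism.

### 4.2 Lower Bounds

We first record the basic structure of the iteration.

**Lemma 1 (Monotonicity).**

1. *$\mathcal DV$ is always a supersolution, and $\mathcal UQ-T\mathcal UQ=P\bar R\ge0$.*
2. *If $Q$ is a supersolution, then $\mathcal UQ\le TQ$.*
3. *From the optimistic start, $Q_n,Q_n'$ and $U_n$ are nonincreasing sequences of supersolutions, and $Q'_{n+1}=\min\{Q_{n+1},U_{n+1}\}\le Q_{n+1}\le Q_n'$.*

Other starts need not be accelerated at all.

**Proposition 1 (Arbitrary start).** *For $H\ge100$ there are a two-state, two-action MDP and a start $Q'_0$ with the following property. As long as $\sum_{i<n}\alpha_i\le H/240$, the projection changes nothing and $\|Q_n'-Q^*\|\ge0.19H$.*

From now on we use the optimistic start. All error is then overestimation, which the upper bound is designed to remove.

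**Theorem 1 (Slow convergence).** *Let $k\ge1$ and $C_k=10^{6k+7}$, and suppose $H^{2^{-k}}\ge C_k$. There is an MDP with $2k+4$ states, two actions and rewards in $\{0,1\}$ such that, for every stepsize schedule and every $n$,*
$$\|Q'_n-Q^*\|\ \ge\ \frac H2-C_k\sum_{i<n}\big(\alpha_i+H^{2^{-k}}\beta_i\big).$$
*On the same MDP, the dual iteration from $V_0=H$ satisfies*
$$\|\mathcal D^nV_0-V^*\|\ge H/2-nC_kH^{2^{-k}}.$$

The MDP is a ladder whose root is the only state without reward. An ordinary controller needs order $H$ steps to escape, while a clairvoyant climbs by trying only when success is certain. The difficulty is that each iteration changes the tolls, and they could accumulate until climbing is expensive.

To prevent this, we use two copies of the ladder, only one of which will lead out. A clairvoyant at the root picks the right copy. One who starts halfway up is on the wrong copy half the time. This advantage of the root keeps the tolls small indefinitely.

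### 4.3 A Matching Rate

For a supersolution $V$, the error $V-V^*$ is the least expected toll of an admissible policy. The progress $V-\mathcal DV$ is the expected toll of a clairvoyant. The next result compares the two when tolls dominate subsequent regrets.

**Proposition 2 (Prophet inequality).** *Let $V$ be a supersolution and $E=\|V-V^*\|$. Suppose that $\Lambda\ge1$ and $P\bar R\le\Lambda(g+E/H^2)$ at every pair. Then*
$$E\le2000\,d^2\Lambda\,H^{1-4^{-S}}\,\|m\| .$$

LBQL converts regrets into later tolls, and this forces the hypothesis to hold in many iterations.

**Theorem 2 (Acceleration).** *Let $\beta_n=\beta\le1/2$ and $\alpha_n\le\beta/2$. For every MDP and $\varepsilon\in(0,1)$,*
$$0\le Q_n'-Q^*\le U_n-Q^*\le\varepsilon\|U_0-Q^*\|$$
*whenever*
$$n\beta\ \ge\ 10^6d^4e^{6\beta d}\,H^{1-4^{-S}}\lceil\log_2(1/\varepsilon)\rceil .$$

No assumption is made on transition probabilities, mixing or action gaps.

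Let $N(S,H)$ be the least $n$ for which some schedule guarantees $\|Q'_n-Q^*\|\le H/4$ on all two-action MDPs with at most $S$ states.

**Corollary 1.** *Fix $S\ge6$ and let $k=\lfloor S/2\rfloor-2$. For all large $H$,*
$$\frac{H^{1-2^{-k}}}{8C_k}\ \le\ N(S,H)\ \le\ O(S^5)\,H^{1-4^{-S}} .$$
*Moreover, $N(2\log_2\log_2H+4,\,H)\ge H/(\log H)^{O(1)}$.*

### 4.4 LBQL with Sampling

*Synchronous sampled LBQL* applies the updates of El Shar and Jiang to every pair in each iteration. It uses one fresh transition for the Q-learning target and one fresh sample path for the bounds. Penalties are exact, as in their Theorem 1(ii). We mark its iterates with tildes.

**Proposition 3 (Small stepsizes).** *Fix $t>0$ and an MDP with rewards in $[0,1]$. Run both versions from the optimistic start with the same deterministic stepsizes, all at most $\varepsilon$. As $\varepsilon\to0$,*
$$\sup\Big\{\|\tilde Q'_n-Q'_n\|:\ \sum_{i<n}(\alpha_i+\beta_i)\le t\Big\}\to0\quad\text{in probability.}$$

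Theorems 1 and 2 are stated through sums of stepsizes, so both describe the sampled algorithm in this limit.

## 5. Conclusion

From the optimistic start, lookahead bounds improve the worst-case iteration count by a factor $H^{2^{-\Theta(S)}}$. The best base in this exponent lies between $\sqrt2$ and $4$ and remains open. We have not optimized the constants.

Our results count iterations needed for accurate values and upper bounds. They do not measure running time or policy quality; indeed, every policy is optimal in the MDP of Theorem 1. Asynchronous updates and penalties estimated from a finite buffer need a separate analysis.

## References

- Brown, D. B. and Haugh, M. B. (2017). Information relaxation bounds for infinite horizon Markov decision processes. *Operations Research* 65.
- Brown, D. B., Smith, J. E. and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research* 58.
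- Chen, N. and Glasserman, P. (2007). Additive and multiplicative duals for American option pricing. *Finance and Stochastics* 11.
- Chen, N., Ma, X., Liu, Y. and Yu, W. (2020). Information relaxation and a duality-driven algorithm for stochastic dynamic programs. arXiv:2007.14295.
- Desai, V. V., Farias, V. F. and Moallemi, C. C. (2013). Bounds for Markov decision processes. In *Reinforcement Learning and Approximate Dynamic Programming for Feedback Control*.
- El Shar, I. and Jiang, D. R. (2020). Lookahead-bounded Q-learning. *ICML*.
- Goldberg, D. A. and Chen, Y. (2018). Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.
- Goyal, V. and Grand-Clément, J. (2019). A first-order approach to accelerated value iteration. arXiv:1905.09963.
- Hansen, K. A., Ibsen-Jensen, R. and Miltersen, P. B. (2011). The complexity of solving reachability games using value and strategy iteration. *CSR*; arXiv:1007.1812.
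- Livanos, V. and Mehta, R. (2022). Prophet inequalities for cost minimization. arXiv:2209.07988.
- Rogers, L. C. G. (2007). Pathwise stochastic optimal control. *SIAM Journal on Control and Optimization* 46.
- Vera, A. and Banerjee, S. (2019). The Bayesian prophet: a low-regret framework for online decision making. arXiv:1901.05028.

# Appendix A. Proofs

### A.1 Proof of Lemma 1

Taking expectations in (1) gives
$$\mathcal DV(s)-r(s,a)-P\mathcal DV(s,a)=\mathbf ER_0(s,a)\ge0 .$$
Hence $V_{\mathcal UQ}=\mathcal DV_Q-\bar R$, and part 1 follows.

If $Q$ is a supersolution, so is $V_Q$. Then $g\ge0$ and $m\ge0$, which gives part 2.

Since $T$ is monotone and convex, supersolutions are closed under $T$, convex combinations and minima. They dominate $Q^*\ge L_n$, so the lower bound never binds. Part 3 follows by induction, using $\mathcal UQ_{n+1}\le Q_{n+1}\le Q_n'\le U_n$. ∎

### A.2 Proof of Proposition 1

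The states are $+$ and $-$. The action *stay* has reward $0$. The action *switch* has reward $-1$ and moves to the other state with probability $3/H$. Apart from this move and absorption, the state does not change. Thus $V^*=0$.

Let $Q'_0(\pm,\cdot)=\pm H/5$, and consider the box $\|Q-Q_0'\|\le H/100$. We have $\|TQ'_0-Q'_0\|=2.4$, and a damped Bellman step does not increase this residual. So the unprojected iterates remain in the box while $\sum\alpha_i\le H/240$. It suffices to show that the bounds they generate enclose the box.

For $Q$ in the box, $V=V_Q$ satisfies $0.38H\le V(+)-V(-)\le0.42H$. Hence $TQ$ strictly prefers staying at $+$ and switching at $-$. So does every $Q_n$ with $n\ge1$. This policy has action values at most $0$ at $+$ and at most $-\gamma H/4$ at $-$. Thus $L_n$ lies below the box.

Staying at $s$ has toll $V(s)/H$, and switching at $+$ costs at most $3$ more than staying there. Consider the clairvoyant who stays at $+$ until a switch will succeed, and then stays at $-$. This path gives
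$$m(+)\le\tfrac14V(+)+3+\tfrac34V(-).$$
Therefore $\mathcal DV(+)\ge0.285H-3\ge H/4$, while $\mathcal DV(-)\ge V^*(-)=0$. It follows that $\mathcal UQ(+,\cdot)\ge0.23H$ and $\mathcal UQ(-,\cdot)\ge-1$. Thus $U_n$ lies above the box. ∎

### A.3 Proof of Theorem 1

**Parameters.** Set
$$M=1000^{k+1},\qquad D_{k+1}=H\,\frac{1+M/2}{1+M},\qquad b=\Big(\frac{D_{k+1}}{2M}\Big)^{2^{-k}}.$$
Since $C_k=10M^2$, the hypothesis gives $2M\le b\le H^{2^{-k}}$. For $1\le j\le k$, let
$$D_j=2Mb^{2^{j-1}},\qquad p_j=\frac{D_j-1}{D_{j+1}},$$
and let $p_0=1/D_1$. Then $D_{j+1}=D_j^2/(2M)$, and for $1\le j\le k$,
$$p_j\le\frac1M,\qquad p_jD_j\ge M,\qquad \frac{M+1}H\le\frac1{D_j}.\tag{2}$$

**The MDP.** The states are a root $0$, a goal $z$, and pairs $(j,c)$ with level $1\le j\le k+1$ and color $c\in\{+,-\}$. The reward is $0$ at the root and $1$ elsewhere. The two actions are called $+$ and $-$ at the root, and *wait* and *try* elsewhere.

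The noise $w$ is uniform on $(0,1]$; only finitely many intervals matter. It acts as follows.

- If $w\le1/H$, the process is absorbed.
- If $1/H<w\le(M+1)/H$, a *verdict* occurs. Its color is $+$ on one half of this interval and $-$ on the other. The goal stays put, and the level-$(k+1)$ state of the verdict's color moves to $z$. Every other state moves to the root.
- If $w>(M+1)/H$, the goal and level $k+1$ stay put, and the remaining states move as in the table, where $1\le j\le k$.

| State | Action | Next state |
|---|---|---|
| $0$ | $c$ | $(1,c)$ if $w>1-p_0$, otherwise $0$ |
| $(j,c)$ | wait | $(j,c)$ if $w>1/D_j$, otherwise $0$ |
| $(j,c)$ | try | $(j+1,c)$ if $w>1-p_j$, otherwise $0$ |

Let $D$ equal $0$ at the root, $D_j$ on level $j$, and $H$ at $z$. Under either action, $PD=1$ at the root and $PD=D-1$ elsewhere. So the function $u=1-D/H$ satisfies $u-Pu=2/H$ at the root and $u=Pu$ elsewhere. Consequently
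$$Q^*(s,a)=V^*(s)=H-\tfrac H2u(s).$$

**A potential.** Let $\mathcal C$ be the class of supersolutions that are at most $H$ and are invariant under exchanging the colors. For action values, this exchange also swaps the two root actions. By symmetry and Lemma 1, all of $Q_n,Q_n',U_n$ and $\mathcal D^nV_0$ lie in $\mathcal C$.

For $V\in\mathcal C$, write
$$V-V^*=vu+x,\qquad v=V(0)-H/2\in[0,H/2].$$
Then $x(0)=x(z)=0$, and $x$ has a single value $x_j$ on level $j$. The tolls are:

| Pair | Toll |
|---|---|
| root | $2v/H-p_0x_1$ |
| wait on level $j\le k$ | $x_j/D_j$ |
| try on level $j\le k$ | $y_j:=x_j-p_jx_{j+1}$ |
| level $k+1$ | $(M+1)x_{k+1}/H$ |
| goal | $0$ |

All tolls are nonnegative. Hence $x\ge0$, $0\le y_j\le x_j$, and the root toll is at most $1$. Define
$$|x|=\max\Big\{x_{k+1},\ \max_{j\le k}100^{-j}x_j\Big\},\qquad \Phi(V)=v-M|x| .$$

**Lemma A.1.** *For $V\in\mathcal C$, we have $\Phi(\mathcal DV)\ge\Phi(V)-2MD_1$.*

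*Proof.* Put $Y=\sum_{j\le k}y_j$ and $\Sigma=\sum_{j\le k}x_j$. Let $W_t$ be the least toll of a path that starts at the root at time $t$ and never enters level $k+1$. Let $\mu=\mathbf E\min\{Y,W_0\}$, so that $\mu\le Y\le\Sigma$.

*Step 1: the cost from the root.* Consider the following clairvoyant. At the root it chooses the color of the next verdict. On levels $1,\dots,k$ it tries exactly when trying will succeed. Call its total toll $F$.

Divide its path into attempts, starting a new attempt whenever it falls back to the root. Once on level $k+1$ it cannot fall. Indeed, no verdict has occurred since it left the root, so the next verdict has its color. Its levels therefore form a Markov chain, and each attempt starts afresh.

By (2), an attempt falls from level $j$ with probability at most $1/(p_jD_j)\le1/M$. The expected number of attempts is thus at most $1+2k/M\le2$.

In one attempt, the tries cost at most $Y$. The other tolls have expectation at most $D_1$ at the root, $x_j/(p_jD_j)\le x_j/M$ on level $j\le k$, and $x_{k+1}$ on level $k+1$. Since
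$$X_0(0)\le\min\{F,W_0\}\le\min\{Y,W_0\}+(F-Y)^+,$$
we obtain
$$m(0)\le\mu+2D_1+2x_{k+1}+4k\Sigma/M.\tag{3}$$

*Step 2: the cost from $(j,c)$, for $j\le k$.* Let $\nu$ be the first verdict time. Let $\mathcal E$ be the event that it precedes absorption, so $\mathbf P(\mathcal E)=M/(M+1)$. Let $t_j$ be the first $t$ with $w_t\le1/D_j$. On $\mathcal E$, every path from $(j,c)$ is of one of two kinds.

(a) It avoids the root through time $\nu$. Then it is at $z$ at time $\nu$. The verdict therefore has color $c$, and the path has paid at least $\sum_{i=j}^ky_i\ge Y-\sum_{i<j}x_i$.

(b) It visits the root by time $\nu$. Before its first visit, it has either tried on level $j$ or waited there $t_j$ times. If $t_j\ge D_j/2$, this costs at least $y_j/2$. If the path enters level $k+1$ after that visit, it pays at least $Y$ more. Otherwise it is at the root at time $\nu$ and pays at least $W_\nu$ more.

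Combining the cases,
$$X_0(j,c)\ge\mathbf 1_{\mathcal E}\min\{Y,W_\nu\}-\sum_{i<j}x_i+\frac{y_j}2\,\mathbf 1\{\mathcal E,\ t_j\ge D_j/2,\ \text{verdict color}\ne c\}.$$

The variable $W_\nu$ is independent of $\mathcal E$ and has the law of $W_0$. A union bound gives $\mathbf P(t_j\ge D_j/2)\ge1/2$. The verdict color is independent of $(\mathcal E,t_j)$, because by (2) the whole verdict interval lies in $(0,1/D_j]$. The last indicator thus has mean at least $\frac12(\frac12-\frac1M)\ge\frac15$, and
$$m(j,c)\ge\mu-\Sigma/M-\sum_{i<j}x_i+y_j/10.\tag{4}$$

*Step 3: contraction.* The coordinates of $\mathcal DV$ are $v'=v-m(0)$ and $x'=x-m+m(0)u$.

Actions have no effect on level $k+1$. From there the root is reached with probability $\frac{M/2}{M+1}$, which is the value of $u$ on that level. Hence $m=x_{k+1}+m(0)u$ there, and $x'_{k+1}=0$.

For $j\le k$, we have $x_j'\le x_j+m(0)-m(j,c)$. The term $\mu$ cancels between (3) and (4). Using $y_j\ge x_j-x_{j+1}/M$,
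$$x_j'\le0.9\,x_j+\sum_{i<j}x_i+2x_{k+1}+\frac{x_{j+1}+5k\Sigma}M+2D_1 .$$
Since $\Sigma\le2\cdot100^k|x|$, the fraction is at most $0.01|x|$. Also $\sum_{1\le i<j}100^i+2.01\le0.05\cdot100^j$. Therefore
$$|x'|\le0.95|x|+D_1 .$$

Finally, (3) gives $m(0)\le3\cdot100^k|x|+2D_1\le0.05M|x|+2D_1$. Hence
$$\Phi(\mathcal DV)=v-m(0)-M|x'|\ge\Phi(V)-(M+2)D_1,$$
which proves the lemma. ∎

**Completion of the proof.** The backup $V\mapsto\max_a(r+PV)$ does not increase $V$, and it lowers $v$ by at most $1$. It therefore raises each $x_j$ by at most $1$, and lowers $\Phi$ by at most $2M$.

Define $\Phi(Q)=\Phi(V_Q)$. The functions $V_{TQ}$ and $V_{\mathcal UQ}$ are the backups of $V_Q$ and $\mathcal DV_Q$. Since $D_1\le2MH^{2^{-k}}$, every $Q\in\mathcal C$ satisfies
$$\Phi(TQ)\ge\Phi(Q)-C_k,\qquad\Phi(\mathcal UQ)\ge\Phi(Q)-C_kH^{2^{-k}}.$$

By symmetry, $v=Q(0,+)-H/2$ is affine in $Q$. Each $x_j$ is then convex in $Q$, so $\Phi$ is concave on $\mathcal C$. The minimum of two tables has the same $v$ as one of them, and an $x$ no larger than that table's. Its potential is thus at least the smaller of the two potentials.

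It follows that $\min\{\Phi(Q_n'),\Phi(U_n)\}$ falls by at most $C_k(\alpha_n+H^{2^{-k}}\beta_n)$ in iteration $n$. Initially $v=H/2$ and $x=0$, so it starts at $H/2$. The error at the root is $v\ge\Phi$, which proves the first claim. The claim for $\mathcal D^nV_0$ follows directly from Lemma A.1. ∎

### A.4 Proof of Proposition 2

The bound on rewards is not used here. We may assume $E>0$ and rescale so that $E=H$. Define the *depth* $D=H-(V-V^*)\in[0,H]$. Since $V^*\ge r+PV^*$,
$$PD(s,a)\le D(s)+g(s,a)-1.\tag{5}$$

Order the states by depth, $0=D_1\le\dots\le D_S$, and put $D_{S+1}=H$. By (5), every toll at the first state $s^\circ$ is at least $1$. Hence $B:=\|m\|\ge1$. Set
$$\Delta_i=\max\{D_i,B\},\qquad\kappa=96d\Lambda .$$
Let $\pi(s)$ attain the minimum defining $\bar R(s)$, and write $g_\pi(s)=g(s,\pi(s))$.

Fix $j\le S$ and let $Z$ consist of the first $j$ states. We will show that a very large $D_{j+1}$ would trap the clairvoyant in $Z$ long enough to pay more than $4B$.

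**Step 1: a threshold.** For each $s\in Z$, consider the open interval
$$\big(g_\pi(s)/\kappa,\ 2SD(s)g_\pi(s)\big).$$
It is empty for $s^\circ$. For the $i$th state it is empty or has logarithmic length at most $\log(2S\kappa\Delta_i)$. So some $\theta$ outside all these intervals satisfies
$$\frac1{2\kappa}\prod_{i=2}^j(2S\kappa\Delta_i)^{-1}\le\theta\le\frac1{2\kappa}.\tag{6}$$
Let $Z_0=\{s\in Z:g_\pi(s)<\kappa\theta\}$. The choice of $\theta$ gives
$$\sum_{s\in Z_0}2D(s)g_\pi(s)\le\theta.\tag{7}$$

Put $\ell=\lceil48d\Delta_j\rceil$ and $J=\lceil9B/\theta\rceil$. Suppose, for a contradiction, that
$$D_{j+1}\ge24\,dJ\ell\Delta_j.\tag{8}$$
In particular, $\ell/H\le1/J\le\theta$.

**Step 2: runs.** Fix a time $t$ and a pair $(s,a)$ with $s\in Z$ and $g(s,a)\le\theta$. Its *run* takes action $a$ at time $t$ and follows $\pi$ afterwards. Let $\sigma>t$ be the first time the run is outside $Z_0$, counting absorption as outside.

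On $Z_0$ we have $g_\pi<1/2$, so by (5) the depth has drift at most $-1/2$. By optional stopping, the expected exit time from any $s'\in Z_0$ is at most $2D(s')$. This has two consequences:

- The expected number of visits to $s'$ at times strictly between $t$ and $\sigma$ is at most $2D(s')$.
- $\mathbf E(\sigma-t)\le1+2D_j\le\ell/(16d)$.

The run does not look ahead, and $R_i$ is independent of the noise up to time $i$. The hypothesis and (7) therefore give
$$\mathbf E\sum_{i=t+1}^{\sigma}R_i(s_i,\pi(s_i))=\mathbf E\sum_{i=t}^{\sigma-1}P\bar R(s_i,a_i)\le\Lambda\Big(2\theta+\frac\ell H\Big)\le\frac{\kappa\theta}{32d}.$$

Divide $[0,J\ell]$ into $J$ windows of length $\ell$. Call the window starting at $t$ *good* if every run starting at $t$ has $\sigma<t+\ell$ and has regret sum at most $\kappa\theta/2$. By Markov's inequality and a union bound over pairs, each window is bad with probability at most $1/8$.

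**Step 3: confinement.** By (5), a pair with $s\in Z$ and $g(s,a)\le5B$ leaves $Z$ or is absorbed with probability at most
$$\frac1H+\frac{PD(s,a)}{D_{j+1}}\le\frac{6\Delta_j}{D_{j+1}}.$$
Each of the following events thus has probability at least $3/4$. The first bound follows from (8), and the other two from Markov's inequality.

- During the first $J\ell$ steps, the noise maps every such pair into $Z$.
- At least half of the windows are good.
- $X_0(s^\circ)\le4B$.

Fix a noise sequence on which all three hold.

**Step 4: a contradiction.** We build a path from $s^\circ$ that begins each window in $Z$, with $X_t(s_t)\le4B$. By (1), a zero-regret step lowers $X$ by its toll. That toll is at most $4B$, so the step stays in $Z$.

Begin each window with a zero-regret step. If the window is bad, or if this step has toll above $\theta$, continue with zero-regret steps.

Otherwise, follow the run of this first step up to and including the action $\pi(s_\sigma)$. The tolls before time $\sigma$ are at most $1/2$, so confinement gives $s_\sigma\in Z\setminus Z_0$. Hence $g_\pi(s_\sigma)\ge\kappa\theta$. Summing (1) along the run yields
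$$g_\pi(s_\sigma)+X_{\sigma+1}(s_{\sigma+1})\le X_t(s_t)+\kappa\theta/2 .$$
This shows that $g_\pi(s_\sigma)\le5B$, so $s_{\sigma+1}\in Z$. It also shows that $X$ has fallen by at least $\kappa\theta/2\ge\theta$. Finish the window with zero-regret steps.

Thus $X$ does not increase across any window, and it falls by at least $\theta$ across each good one. As $X\ge0$, we get $X_0(s^\circ)\ge J\theta/2>4B$, a contradiction. So (8) is false.

**Step 5: the recursion.** Let $K=2000d^2\Lambda$. Using $\ell\le49d\Delta_j$, $J\le10B/\theta$ and (6),
$$\Delta_{j+1}\le23520\,d^2\kappa B\Delta_j^2\prod_{i=2}^j(2S\kappa\Delta_i)\le B\,(K\Delta_j)^2\prod_{i=2}^j(K\Delta_i).$$
The products $G_j=\prod_{i\le j}K\Delta_i$ therefore satisfy $G_1=KB$ and $G_{j+1}\le G_j^4$. Hence $H\le G_{S+1}\le(KB)^{4^S}$. This gives $E=H\le KH^{1-4^{-S}}B$. ∎

### A.5 Proof of Theorem 2

Let $g_n,m_n,\bar R_n$ correspond to $V_{Q_{n+1}}$. Put $\delta_n=U_n-TU_n$ and $\delta'_n=Q_n'-TQ_n'$. Both are nonnegative by Lemma 1.

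**Step 1: three inequalities.** We first show by induction that $U_n-Q_n'\le\delta_n'$. This is clear for $n=0$. At a pair where $U_{n+1}>Q'_{n+1}$, we have $Q'_{n+1}=Q_{n+1}$. Since $\mathcal UQ_{n+1}\le Q_{n+1}$, at that pair
$$\begin{aligned}
U_{n+1}-Q'_{n+1}&\le(1-\beta)(U_n-Q_{n+1})\le(1-\beta)(1+\alpha_n)\delta_n'\\
&\le(1-\alpha_n)\delta_n'=Q_{n+1}-TQ'_n\le\delta'_{n+1}.
\end{aligned}$$
At the other pairs the claim is trivial.

It follows that $\delta_n\le U_n-TQ'_n\le2\delta_n'$. Also $g_n\ge Q_{n+1}-TQ_n'=(1-\alpha_n)\delta_n'$. Therefore
$$\delta_n\le3g_n.\tag{9}$$

Convexity of $T$ and Lemma 1 give
$$\delta_{n+1}\ge(1-\beta)\delta_n+\beta P\bar R_n.\tag{10}$$

Finally, $U_n-U_{n+1}\ge\beta(Q_{n+1}-\mathcal UQ_{n+1})\ge0$. For a greedy action $a$ at $s$, the difference in parentheses equals $\mathbf EX_0(s,a)\ge m_n(s)$. So
$$\sum_{s,a}(U_n-U_{n+1})(s,a)\ge\beta\|m_n\|.\tag{11}$$

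**Step 2: tolls often dominate regrets.** Fix $n_0$ with $E_0=\|U_{n_0}-Q^*\|>0$. Set
$$\eta=\frac{E_0}{4H^2},\qquad N=\Big\lceil3\cdot10^5d^4e^{6\beta d}H^{1-4^{-S}}/\beta\Big\rceil,\qquad\Lambda_n=\max_{s,a}\frac{P\bar R_n}{\delta_n+\eta}.$$
By (10),
$$\frac{\delta_{n+1}+\eta}{\delta_n+\eta}\ge(1-\beta)\Big(1+\beta\,\frac{P\bar R_n}{\delta_n+\eta}\Big).$$
Take logarithms, and sum over all pairs and over $n_0\le n<n_0+N$. Since $0\le\delta_n\le E_0$ for $n\ge n_0$,
$$\sum_n\log(1+\beta\Lambda_n)\le d\log(1+4H^2)+2d\beta N\le3d\beta N .$$
At least $N/2$ of these iterations thus have $\log(1+\beta\Lambda_n)\le6\beta d$, and hence $\Lambda_n\le6de^{6\beta d}$. By (9), they satisfy
$$P\bar R_n\le18de^{6\beta d}(g_n+\eta).$$

**Step 3: halving the error.** Suppose that $\|V_{Q_{n+1}}-V^*\|\ge E_0/4$ in all those iterations. Proposition 2 then gives, in each of them,
$$\|m_n\|\ge\frac{E_0}{144000\,d^3e^{6\beta d}H^{1-4^{-S}}}.$$
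By (11), the sum of the entries of $U_n$ falls by more than $dE_0$. This is impossible, because $U_n\ge Q^*$.

By monotonicity, $\|V_{Q_{n+1}}-V^*\|<E_0/4$ for all $n\ge n_0+N$. For these $n$,
$$\mathcal UQ_{n+1}\le TQ_{n+1}\le Q^*+E_0/4 .$$
After $\lceil2/\beta\rceil$ further iterations, $\|U_n-Q^*\|\le E_0/4+e^{-2}E_0\le E_0/2$. Repeating the argument $\lceil\log_2(1/\varepsilon)\rceil$ times proves the theorem. ∎

### A.6 Proof of Corollary 1

The lower bound is Theorem 1 with $\alpha_i,\beta_i\le1$. The upper bound is Theorem 2 with $d\le2S$, $\beta=1/(2S)$ and $\varepsilon=1/8$.

For the last claim, take the largest $k$ with $H^{2^{-k}}\ge C_k$. Then $k\le\log_2\log_2H$ and $H^{2^{-k}}<C_{k+1}^2$. So at least $H/(8C_kC_{k+1}^2)\ge H/(\log H)^{O(1)}$ iterations are needed. ∎

### A.7 Proof of Proposition 3

Let $e_n=\|\tilde Q_n'-Q_n'\|$. Consider only $n$ in the stated range, and stop at the first $n$ with $e_n>1$. Constants $C$ depend only on $t$ and the MDP.

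Before stopping, the sampled Q-iterates are bounded. The inner values are then at most $C$ times a geometric absorption time in absolute value. So the sampling errors of the three targets are martingale differences with conditional variance at most $C$. Let $\xi$ be the supremum norm of their stepsize-weighted partial sums. Doob's inequality gives $\mathbf E\xi^2\le C\varepsilon$. We work on the event $\xi<1/2$.

By summation by parts, the accumulated noise in either bound recursion is at most $2\xi$. The mean targets satisfy $Q^\pi\le Q^*\le\mathcal UQ$, and the safeguard on $\tilde L_n$ can only lower it. Hence
$$\tilde L_n\le Q^*+2\xi,\qquad\tilde U_n\ge Q^*-2\xi>-H,$$
and the safeguard on $\tilde U_n$ is never used.

The operator $\mathcal U$ is $(2H+1)$-Lipschitz, and $\|\tilde Q_{i+1}-Q_{i+1}\|\le e_i+2\xi$. Let $I_n=\sum_{i<n}(Q_{i+1}-Q_i')$, and define $\tilde I_n$ likewise. Then
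$$\|\tilde U_n-U_n\|+\|\tilde I_n-I_n\|\le C\xi+C\sum_{i<n}(\alpha_i+\beta_i)e_i .$$

In both versions, $Q'_{n+1}-I_{n+1}$ is obtained by clipping $Q_n'-I_n$ with the limits $L_{n+1}-I_{n+1}$ and $U_{n+1}-I_{n+1}$. In the exact version, Lemma 1 lets us replace $L_n$ by $\min\{\tilde L_n,Q^*\}$, which is within $2\xi$ of $\tilde L_n$. Clipping is 1-Lipschitz in the maximum norm of its three arguments, so induction gives
$$e_n\le2\max_{i\le n}\|\tilde I_i-I_i\|+\max_{i\le n}\|\tilde U_i-U_i\|+2\xi\le C\xi+C\sum_{i<n}(\alpha_i+\beta_i)e_i .$$

By Gronwall's inequality, $e_n\le C\xi$ up to and including the stopping index. Since $\xi\to0$ in probability, stopping has vanishing probability, and the claim follows. ∎
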